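\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\CC}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Fr}{\mathrm F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\osc}{osc}

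\title{\bfseries The Exact Value of a Coupling in\\ Self-Normalized Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A posterior expectation is a ratio of two integrals, and coupling the samples used for the two can greatly reduce the variance of importance sampling. We ask how much of this gain remains when the evaluations spent on finding the coupling are counted. We give an exact answer for log-weights with small Hessians in high dimension $d$. Over all adaptive algorithms that make $S$ evaluations of the log-weights and their gradients, the minimax mean squared error for the logarithm of the expectation is $(V+o(1))/S$. The budget may range from polylogarithmic in $d$ to $\exp(d^{1/2-o(1)})$, depending on the Hessian bound. The constant $V$ is an explicit function of the variances of the two log-weights and the variance of their difference under a coupling supplied in advance. A coupling that has to be learned leaves $V$ unchanged. This holds even under the promise that one of $(Sd)^5$ known orthogonal maps of the inputs aligns the log-weights perfectly, outside an event of exponentially small probability. The optimum is attained by a new non-adaptive estimator, whose error involves variances of log-weights in place of the usual chi-squared divergences.
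\end{abstract}

\section{Introduction}

Importance sampling (IS) is a standard way to compute $I=\E_\pi[\varphi]$ when only an unnormalized density $\widetilde\pi\propto\pi$ can be evaluated. The self-normalized estimator (SNIS) uses one sample for both integrals in $I=\int\varphi\widetilde\pi/\int\widetilde\pi$. Two-proposal methods give each integral its own proposal and an independent sample \citep{chen,rainforth}. \citet{branchini} unified these approaches. Their generalized SNIS estimator draws pairs from a coupling of the two proposals, so that the errors in the numerator and denominator can cancel. They propose to learn this coupling, and report that doing so lowers the error by $41$--$47\%$ in a sensitivity analysis.

That comparison excludes the cost of learning, and they leave efficient learning to future work. A basic question therefore remains. With a fixed total number of model evaluations, what is the smallest error that any method can achieve, and what does a coupling contribute to it? Since the gains at stake are often constant factors, an answer needs the exact constant. It also has to cover every use of the evaluations, including training proposals, training couplings, running Markov chains and fitting control variates. We give such an answer for smooth high-dimensional problems.

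\textbf{Connections with existing work.}
Classical efficiency results for ratios of integrals concern independent samples from specified distributions \citep{meng,chen,tan}. So do the sample size bounds of \citet{cd} and \citet{block}. \citet{branchini} bound the error of their estimator for a fixed coupling. \citet{owen} gives another two-proposal estimator and notes that coupling its samples may help, in a way that depends on the problem. None of these results restricts an algorithm that chooses its evaluation points adaptively or uses gradients.

For such algorithms, the closest result is that of \citet{ge}. They show that $d^{1-o(1)}/\varepsilon^{2-o(1)}$ queries are needed to estimate one well-conditioned log-concave normalizing constant to relative error $\varepsilon$. This bound does not identify a constant and does not involve dependence between two integrands. \citet{mathe} found exact optimal errors for Monte Carlo integration on classes without smoothness, where gradients are unavailable. To our knowledge, no exact minimax variance was known for the ratio problem with gradient queries, and no lower bound was known for the cost of learning its coupling.

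Our proofs build on several earlier ideas. The information bound in Lemma~\ref{lem:info} extends to gradients an inequality of \citet{vybiral} for squared correlation kernels. Gaussian matrices shifted by a multiple of the identity also appear in lower bounds for trace estimation \citep{jiang}. Our estimator uses the Gaussian covariance representation \citep{bobkov}. Its analysis rests on the principle behind second-order Poincar\'e inequalities, that inner products of gradients concentrate when the Hessian is small \citep{chatterjee}.

\textbf{Contributions.}
\begin{itemize}
\item We determine the asymptotic minimax variance over all adaptive first-order algorithms, with its exact constant, for an arbitrary coupling supplied in advance (Theorem~\ref{thm:main}).
\item We prove that the existence of an essentially perfect Gaussian coupling does not lower this constant. In the symmetric case, two evaluations give exponentially small error if the coupling is disclosed. If it is not, even $\exp(d^{1/2-o(1)})$ evaluations gain nothing from it.
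\item We construct a non-adaptive estimator that attains the constant. Generalized SNIS does not attain it in general.
\item We show that choosing among $M$ candidate couplings is asymptotically free when $M\log(2M)=o(S)$, whereas a list of $(Sd)^5$ candidates can be useless.
\end{itemize}

\paragraph{Paper structure.}
Section~\ref{sec:setup} introduces the cost model. Section~\ref{sec:main} states the main theorem and constructs the optimal estimator and the hard targets. Section~\ref{sec:apps} draws consequences for existing methods, and Section~\ref{sec:disc} discusses the scope. The proofs are in the Appendix.

\textbf{Notation and standing assumptions.}
We assume $\varphi,\widetilde\pi>0$. We write $\gamma$ for the standard Gaussian law on $\R^d$ and for its density, and $\Phi$ for the standard normal distribution function. Moments of a function on $\R^d$ are taken under $\gamma$. For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_\Fr$ and $\ip\cdot\cdot$ are the Frobenius norm and inner product. Constants $C$ are absolute, and constants $C_\sigma$ depend only on the variance bounds. Both may change from line to line.

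\subsection{Generalized SNIS and the cost of its coupling}\label{sec:setup}

Let the proposal $q_i$ be the law of $T_i(z)$, where $z\sim\gamma$ and $T_i$ is a diffeomorphism. As functions of the Gaussian input, the two log-weights are
\[
f_1=\log(\varphi\widetilde\pi/q_1)\circ T_1,\qquad f_2=\log(\widetilde\pi/q_2)\circ T_2 .
\]
With $\Lambda(f)=\log\E e^f$, we have $\log I=\Lambda(f_1)-\Lambda(f_2)$. Every pair with finite $\Lambda(f_i)$ arises in this way: take $T_i=\Id$, $\widetilde\pi=e^{f_2}\gamma$ and $\varphi=e^{f_1-f_2}$.

A \emph{coupling} $\CC$ is a law for $(z_1,z_2)$ with both marginals equal to $\gamma$. Applying $\Phi$ to each coordinate recovers the definition with uniform marginals in \citet{branchini}. Their estimator is $\sum_ne^{f_1(z_1^{(n)})}/\sum_ne^{f_2(z_2^{(n)})}$, with i.i.d.\ pairs from $\CC$. Their Gaussian couplings include $z_2=Rz_1$ for every orthogonal matrix $R$.

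A \emph{query} names $i\in\{1,2\}$ and any $z\in\R^d$, and returns $f_i(z)$ and $\nabla f_i(z)$. An \emph{algorithm with budget $S$} makes at most $S$ queries and returns an estimate $\widehat L$ of $\log I$. It may be randomized and adaptive, and all other computation is free. For example, pathwise gradient training of a coupling costs two queries per training pair.

\begin{example}[Small curvature with substantial mismatch]\label{ex}
Suppose that a target and its proposal are Gaussian with the same covariance, as in the regression experiment of \citet{branchini}. With $T_i$ affine, the log-weight is affine. If its variance is $\sigma^2$, the chi-squared divergence is $e^{\sigma^2}-1$. Similarly, $f(z)=d^{-1/2}\sum_jg(z_j)$ with $g''$ bounded has a fixed variance and a Hessian of norm $O(d^{-1/2})$. A small Hessian is thus compatible with widely dispersed weights.
\end{example}

\section{The minimax variance of coupled ratio estimation}\label{sec:main}

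\subsection{Supplied and hidden couplings}

\begin{definition}[Problems with a supplied coupling]
Let $\sigma_1,\sigma_2,\delta,\eta>0$ and let $\CC$ be a coupling. The class $\cF=\cF(\CC)$ consists of the pairs of $C^2$ functions such that, for $i=1,2$,
\[
\sup_z\|\nabla^2f_i(z)\|\le\eta,\qquad \Var f_i\le\sigma_i^2,\qquad \Var_\CC\{f_1(z_1)-f_2(z_2)\}\le\delta^2 .
\]
The minimax risk of a class $\mathcal G$ is $\cR_S(\mathcal G)=\inf\sup_{\mathcal G}\E(\widehat L-\log I)^2$. The infimum is over algorithms with budget $S$, which know the class and can sample from $\CC$.
\end{definition}

For $\eta<1$, both densities proportional to $e^{f_i}\gamma$ are strongly log-concave, with condition number at most $(1+\eta)/(1-\eta)$. By symmetry we assume $\sigma_1\ge\sigma_2$. Define
\begin{equation}\label{eq:V}
V=\max\bigl\{(b_1+b_2)^2:\ 0\le b_i\le\sigma_i,\ b_1^2+b_2^2\le\delta^2\bigr\}.
\end{equation}
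The maximizer $(b_1^\star,b_2^\star)$ is listed in Table~\ref{tab}.

\begin{table}[ht]
\centering\small
\caption{The minimax variance and the design that attains it.}\label{tab}
\begin{tabular}{llll}
\toprule
Supplied coupling & $(b_1^\star,b_2^\star)$ & $V$ & Main sample\\
\midrule
$\delta^2\ge\sigma_1^2+\sigma_2^2$ & $(\sigma_1,\sigma_2)$ & $(\sigma_1+\sigma_2)^2$ & independent\\[2pt]
$2\sigma_2^2\le\delta^2<\sigma_1^2+\sigma_2^2$ & $(\sqrt{\delta^2-\sigma_2^2},\sigma_2)$ & $(\sqrt{\delta^2-\sigma_2^2}+\sigma_2)^2$ & partly paired\\[2pt]
$\delta^2<2\sigma_2^2$ & $(\delta/\sqrt2,\delta/\sqrt2)$ & $2\delta^2$ & fully paired\\
\bottomrule
\end{tabular}
\end{table}

To study learning, we add the promise that an excellent coupling exists.

\begin{definition}[Problems with a hidden coupling]
Let $\cL$ be a set of orthogonal $d\times d$ matrices. The class $\cF_\cL$ consists of the pairs in $\cF$ for which, for some $R\in\cL$,
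\begin{equation}\label{eq:aligned}
f_1(z)/b_1^\star-f_2(Rz)/b_2^\star\quad\text{is constant on }\{|z|\ge\sqrt d/2\}.
\end{equation}
The algorithm knows $\cL$ but not $R$.
\end{definition}

By Chernoff's bound, the excluded ball has probability at most $(e^{3/4}/4)^{d/2}\le e^{-d/4}$. We let $d\to\infty$ with $\sigma_1,\sigma_2,\delta$ fixed. The coupling $\CC$ may depend arbitrarily on $d$, and $\eta$ and $S$ satisfy
\begin{equation}\label{eq:regime}
\eta\to0,\qquad S/\log^2d\to\infty,\qquad \log(Sd)=o\bigl(\eta\sqrt{d\log d}\bigr).
\end{equation}
For instance, $\eta=d^{-a}$ with $0<a<1/2$ allows all budgets from $\log^3d$ to $\exp(d^{1/2-a})$.

\begin{theorem}[Exact minimax variance]\label{thm:main}
Under \eqref{eq:regime}, there are sets $\cL$ of at most $(Sd)^5$ orthogonal matrices, depending only on $S$ and $d$, such that
\[
\lim S\,\cR_S(\cF)=\lim S\,\cR_S(\cF_\cL)=V .
\]
The non-adaptive estimator \eqref{eq:est} attains the limit. The lower bound also holds in probability: for every $x>0$,
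\begin{equation}\label{eq:tail}
\liminf\ \inf_{\widehat L}\ \sup_{\cF_\cL}\ \PP\Bigl(|\widehat L-\log I|>x\sqrt{V/S}\Bigr)\ge2\Phi(-x).
\end{equation}
\end{theorem}

The same limit follows for every class between $\cF_\cL$ and $\cF$. In particular, it holds when $R$ is an arbitrary unknown orthogonal matrix.

\subsection{Constructing an optimal estimator}

Write $\Lambda(f)=\E f+K(f)$. The gap $K(f)$ is the Kullback--Leibler divergence of the proposal from its target. We will estimate this gap, with error $o(S^{-1/2})$, from $o(S)$ queries. Only a difference of two means then remains.

For $r\in[0,1]$, an \emph{$r$-pair} $(X,X')$ is jointly Gaussian, with marginals $\gamma$ and cross-covariance $r\,\Id$. Let $\E_r$ denote expectation for such a pair, and put
\[
h=\ip{\nabla f(X)}{\nabla f(X')},\qquad c(r)=\E_rh,\qquad w_t=e^{tf}/\E e^{tf}.
\]
The Gaussian covariance representation \citep{bobkov} states that
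\[
\Cov(g,f)=\int_0^1\E_r\ip{\nabla g(X)}{\nabla f(X')}\,dr
\]
when $f$, $g$ and their gradients are square integrable. Taking $g=f$ gives $\int_0^1c=\Var f$. Taking $g=w_t$ gives $\partial_t\Lambda(tf)=\E f+t\int_0^1\E_r[w_t(X)h]\,dr$. Integrating in $t$, we obtain
\begin{equation}\label{eq:gap}
K(f)=\frac12\int_0^1c(r)\,dr+\int_0^1t\kappa_t\,dt,\qquad
\kappa_t=\int_0^1\E_r\bigl[w_t(X)\{h-c(r)\}\bigr]dr .
\end{equation}
This is the second-order cumulant expansion with an exact remainder. Given an integer $m$, set $\ell=\log(md)$ and estimate the two terms as follows.

\begin{itemize}
\item \textbf{Step 1 (Variance).} Cut $[0,1]$ at the points $j/m$ and $1-e^{-j\ell/m}$, $1\le j\le m$. In each of the at most $2m$ resulting intervals $J$, draw $r$ uniformly and compute $h_J$ from one $r$-pair. Set $\widehat v=\sum_J|J|h_J$.
\item \textbf{Step 2 (Remainder).} For $j=1,\dots,m$, draw $r_j$ uniformly in $[0,1]$ and then two independent $r_j$-pairs. Let $\Delta_j$ be $h$ for the first pair minus $h$ for the second, and let $X_j$ be the first point of the first pair. Set
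$\widehat\kappa_t=\sum_je^{tf(X_j)}\Delta_j/\sum_je^{tf(X_j)}$.
\end{itemize}
The estimator $\widehat K(f)=\widehat v/2+\int_0^1t\widehat\kappa_t\,dt$ uses at most $8m$ queries.

\begin{proposition}[Estimating the gap]\label{prop:gap}
If $\sup\|\nabla^2f\|\le\eta\le1/16$, $\Var f\le\sigma^2$ and $m\ge\max(4,\ell)$, then
\[
\E\{\widehat K(f)-K(f)\}^2\le C_\sigma\bigl(\eta^2/m+\ell^2/m^2\bigr).
\]
\end{proposition}

We cannot assume a bounded gradient here, because the gradients of the hard targets below may grow with the budget. Now choose
\[
m=\bigl\lceil S\{\eta+(\log^2(Sd)/S)^{1/4}\}\bigr\rceil,\qquad
n_i=\bigl\lfloor(S-16m)\,b_i^\star/(b_1^\star+b_2^\star)\bigr\rfloor,
\]
so that $n_1\ge n_2$. Draw $n_1$ i.i.d.\ pairs, from $\gamma\otimes\gamma$ in the first row of Table~\ref{tab} and from $\CC$ otherwise. The final estimator is
\begin{equation}\label{eq:est}
\widehat L=\frac1{n_1}\sum_{n\le n_1}f_1(z_1^{(n)})-\frac1{n_2}\sum_{n\le n_2}f_2(z_2^{(n)})+\widehat K(f_1)-\widehat K(f_2).
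\end{equation}
Nested samples of this kind are familiar from multifidelity Monte Carlo \citep{peherstorfer}. Appendix~\ref{app:upper} proves Proposition~\ref{prop:gap} and the upper bound in Theorem~\ref{thm:main}.

\subsection{Constructing the hard targets}\label{sec:hard}

Let $k=\lceil8\log(Sd)/\log d\rceil$. Let $Y_1,\dots,Y_D$ be a basis of the real spherical harmonics of degree $k$, orthonormal for the uniform probability measure on the unit sphere. For $z\ne0$ put $\psi(z)=D^{-1/2}(Y_j(z/|z|))_{j\le D}$, which is a unit vector. Let $W$ be a standard Gaussian element of the space of symmetric $D\times D$ matrices with the Frobenius inner product. Draw $R$ uniformly from a list $\cL$, chosen in Lemma~\ref{lem:list}, and draw $\theta\sim\mathcal N(0,1)$, all independently. Define
\[
F_1(z)=\psi(z)^\top W\psi(z),\qquad F_2(z)=F_1(R^\top z).
\]
Fix $\lambda\in(0,1)$ and set $b_i=\lambda b_i^\star$. Fix a smooth function $\chi$ with values in $[0,1]$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. The hard pair is
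\begin{equation}\label{eq:hard}
f_1(z)=b_1\chi(|z|/\sqrt d)\{\theta+F_1(z)\},\qquad
f_2(z)=b_2\chi(|z|/\sqrt d)\{-\theta+F_2(z)\}.
\end{equation}
It satisfies \eqref{eq:aligned}. Appendix~\ref{app:lower} proves three facts about it. First, with high probability it belongs to $\cF$, and $\log I$ is essentially $(b_1+b_2)\theta$ plus a known constant. Second, no algorithm with budget $S$ can distinguish $(F_1,F_2)$ from two independent fields. Third, for independent fields, $S$ queries carry Fisher information at most $S$ about $\theta$. The last bound holds even though each query returns $d+1$ numbers, and it gives the exact constant.

\begin{remark}[Charging once for a pair]
Suppose that one unit of cost buys a query to each log-weight, as is natural for ordinary SNIS. The constant then becomes $(b_1^\star)^2+(b_2^\star)^2=\min\{\delta^2,\sigma_1^2+\sigma_2^2\}$. For the upper bound, take $n_1=n_2$. For the lower bound, run the proof with $2S$ queries and replace $\pm\theta$ by $\pm b_i\theta$ in \eqref{eq:hard}. The coefficient of $\theta$ in $\log I$ becomes $b_1^2+b_2^2$, and Lemma~\ref{lem:info} bounds the information by $(b_1^2+b_2^2)S$.
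\end{remark}

\subsection{When learning does pay}

The lower bound needs both a long list and a limit on the budget. The following complement uses standard pilot-sample and control-variate arguments (Appendix~\ref{app:sharp}).

\begin{proposition}\label{prop:sharp}
\textup{(i)} Assume \eqref{eq:regime}, and let $\CC_1,\dots,\CC_M$ be couplings with $M\log(2M)=o(S)$. Then $S\,\cR_S\bigl(\bigcup_j\cF(\CC_j)\bigr)\to V$.

\textup{(ii)} If $\eta\to0$ and $\log S/\{(1+\eta\sqrt d)\log d\}\to\infty$, then $S\,\cR_S(\cF)\to0$.
\end{proposition}

By (i), a short list that contains a good coupling is as valuable as that coupling. Together with Theorem~\ref{thm:main}, this shows that for $S\ge d$ the largest list size that can always be exploited is $S^{\Theta(1)}$. Candidate control variates can all be compared on one set of evaluations, but candidate couplings call for evaluations at different points. By (ii), the range of $\log S$ in \eqref{eq:regime} is sharp up to a factor $\sqrt{\log d}$.

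\section{Applications}\label{sec:apps}

Throughout this section $\sigma_1=\sigma_2=\sigma$, so that $V=\min\{4\sigma^2,2\delta^2\}$.

\paragraph{Learned couplings.}
Take $\CC=\gamma\otimes\gamma$ and $\delta^2=2\sigma^2$, so that no useful coupling is supplied.

\begin{corollary}\label{cor}
Under \eqref{eq:regime}, the minimax risk on $\cF_\cL$ is $(4\sigma^2+o(1))/S$, the same as without the promise. If $R$ is disclosed, two queries determine $\log I$ to within $C_\sigma e^{-d/8}$ for all large $d$.
\end{corollary}

\paragraph{Independent two-proposal estimators.}
Let $v=e^{\sigma^2}-1$. If both chi-squared divergences are at most $v$, the independent estimator of \citet{rainforth} has asymptotic relative variance at most $4v/S$, with no smoothness assumption. By Lemma~\ref{lem:member}, the hard targets meet this chi-squared constraint with probability tending to one. They force the variance $4\log(1+v)/S$ on every algorithm, in the sense of \eqref{eq:tail}. For $v=0.1$, no first-order method in the budget range \eqref{eq:regime} improves on the worst-case asymptotic variance of independent sampling by as much as $5\%$.

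\paragraph{Supplied couplings.}
Suppose that the log-weights are affine with variance $\sigma^2$, as in Example~\ref{ex}, and have correlation $\varrho\in[0,1)$ under a supplied Gaussian coupling. With $S/2$ pairs, generalized SNIS has asymptotic relative variance $4(e^{\sigma^2}-e^{\varrho\sigma^2})/S$. The estimator \eqref{eq:est} achieves $(4\sigma^2(1-\varrho)+o(1))/S$ on the whole class with $\delta^2=2\sigma^2(1-\varrho)$. The ratio of the constants tends to one as $\sigma\to0$ and grows exponentially in $\sigma^2$. At $\sigma=2$ and $\varrho=0$, the constants are about $214$ and $16$.

\section{Discussion \& conclusions}\label{sec:disc}

We have determined what a coupling contributes to ratio estimation when every evaluation is counted. A supplied coupling lowers the minimax variance exactly as in Table~\ref{tab}. One that must be found in a large family contributes nothing in the worst case, even for nearly Gaussian targets.

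This is consistent with the experiments of \citet{branchini}. Their coupling for the US Crime data acts on four coordinates derived from the model, which is prior structure of a kind that our hard targets lack. Our result shows that a general guarantee of net gain needs assumptions beyond smoothness, log-concavity and the existence of a good coupling.

The lower bound extends to every larger class. The matching upper bound is proved only for positive test functions and $\eta\to0$, and its constant $C_\sigma$ grows exponentially in $\sigma^2$. We have not tested the estimator numerically. The exact constant for fixed $\eta$, the effect of full Hessian queries, and the critical list size between $S$ and $(Sd)^5$ remain open.

\section*{Appendix}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Proof of the upper bound}\label{app:upper}

We use the following standard facts for $z\sim\gamma$ \citep{pisier,blm,nualart}.
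\begin{itemize}
\item[(G1)] $\Var g\le\E|\nabla g|^2$ and $\|g-\E g\|_4\le C\|\nabla g\|_4$.
\item[(G2)] If $g$ is $\eta$-Lipschitz and $0\le2a\eta^2<1$, then $\E e^{a(g-\E g)^2}\le(1-2a\eta^2)^{-1/2}$.
\item[(G3)] For a Lipschitz vector field $y$, put $\nabla^*y=\ip zy-\operatorname{div}y$. Then $\E\ip{\nabla g}y=\E[(g-\E g)\nabla^*y]$ and $\E(\nabla^*y)^2\le\E|y|^2+\E\|\nabla y\|_\Fr^2$.
\end{itemize}

Let $f$ be as in Proposition~\ref{prop:gap}, with Hermite decomposition $f=\sum_jf^{(j)}$. Then $c(r)=\sum_{j\ge1}j\|f^{(j)}\|_2^2r^{j-1}$ is nonnegative and nondecreasing. Also $|\E\nabla f|^2=\|f^{(1)}\|_2^2\le\sigma^2$. Applying (G1) to each partial derivative gives the second bound in
\begin{equation}\label{eq:c}
\int_0^1c(r)\,dr\le\sigma^2,\qquad c(1)\le\sigma^2+\eta^2d .
\end{equation}

\begin{lemma}\label{lem:mom}
For $t\in[0,1]$ and $r\in[0,1)$, we have $\E w_t^4\le C_\sigma$, $\E(f-\E f)^4\le C_\sigma$, and
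\begin{equation}\label{eq:h}
\E_r\bigl[w_t(X)^2\{h-c(r)\}^2\bigr]\le C_\sigma\eta^2\{1+c(r)\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $(Z_r)$ be a standard Brownian motion in $\R^d$, and let $U_r=\E[\nabla f(Z_1)\mid Z_r]$. This is an $\eta$-Lipschitz function of $Z_r$, and $\E|U_r|^2=c(r)$.

\emph{Moments.} It\^o's formula gives $f(Z_1)-\E f=\int_0^1\ip{U_r}{dZ_r}$. Put $N_r=|U_r|-\E|U_r|$, so that $\int_0^1|U_r|^2dr\le2\sigma^2+2\int_0^1N_r^2dr$. Let $|s|\le4$. Cauchy--Schwarz against the exponential supermartingale, followed by Jensen's inequality and (G2), gives
\[
\bigl(\E e^{s(f-\E f)}\bigr)^2\le\E e^{2s^2\int_0^1|U_r|^2dr}
\le e^{4s^2\sigma^2}\int_0^1\E e^{4s^2N_r^2}dr\le\sqrt2\,e^{64\sigma^2}.
\]
Since $\E e^{t(f-\E f)}\ge1$, both moment bounds follow.

\emph{The conditional covariance of the gradient.} Fix $r$, and write $U=U_r$ and $\tau=\sqrt{1-r}$. Realize the pair as $X=Z_r+\tau\xi$ and $X'=Z_r+\tau\xi'$, with independent $\xi,\xi'\sim\gamma$. In this paragraph we condition on $Z_r$. The vectors $A=\nabla f(X)-U$ and $A'=\nabla f(X')-U$ are then i.i.d.\ and centered. Their covariance $\Sigma$ satisfies $\|\Sigma\|\le\eta^2$ by (G1).

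Apply (G3) in the variable $\xi$, with $g=f(X)$ and $y=\Sigma A/\tau$. The field $y$ is centered, and its Jacobian $\Sigma\nabla^2f(X)$ has Frobenius norm at most $\eta\|\Sigma\|_\Fr$. By (G1) and (G3), $\E(\nabla^*y)^2\le2\eta^2\|\Sigma\|_\Fr^2$. Moreover $\E\ip{\nabla g}y=\E\ip A{\Sigma A}=\|\Sigma\|_\Fr^2$. Cauchy--Schwarz therefore yields
\begin{equation}\label{eq:frob}
\|\Sigma\|_\Fr^2\le2\eta^2\Var\{f(X)\mid Z_r\}.
\end{equation}

\emph{Proof of \eqref{eq:h}.} We have $h-c(r)=\{|U|^2-c(r)\}+\ip UA+\ip{U+A}{A'}$. Integrating out $\xi'$ gives
\[
H:=\E\bigl[\{h-c(r)\}^2\mid Z_r,X\bigr]\le2\{|U|^2-c(r)\}^2+2\ip UA^2+2\eta^2|U|^2+2A^\top\Sigma A .
\]
By (G1), each of the first three terms has $L^2$ norm at most $C\eta^2\|U\|_4^2\le C\eta^2\{c(r)+\eta^2\}$. Given $Z_r$, the variable $|\Sigma^{1/2}A|$ is $\eta^2$-Lipschitz in $\xi$ and has second moment $\|\Sigma\|_\Fr^2$. By (G1), \eqref{eq:frob} and Jensen's inequality,
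\[
\E(A^\top\Sigma A)^2\le C\bigl(\E\|\Sigma\|_\Fr^4+\eta^8\bigr)\le C\eta^4\{\E(f-\E f)^4+1\}.
\]
Thus $\|H\|_2\le C_\sigma\eta^2\{1+c(r)\}$. The left side of \eqref{eq:h} equals $\E[w_t(X)^2H]$, which is at most $\|w_t\|_4^2\|H\|_2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The estimator $\widehat v$ is unbiased for $\int_0^1c$, and every interval has $|J|\le1/m$. By \eqref{eq:h} with $t=0$,
\[
\Var\widehat v\le C_\sigma\eta^2/m+\Bigl(\sum_J|J|\osc_Jc\Bigr)^2 ,
\]
where $\osc_Jc$ is the increase of $c$ over $J$. An interval to the left of $1-e^{-\ell}$ satisfies $|J|\le(e^{\ell/m}-1)(1-r)\le2\ell(1-r)/m$ for all $r\in J$. The other intervals have length at most $1/(md)$. By \eqref{eq:c},
\[
\sum_J|J|\osc_Jc\le\frac{2\ell}m\int_0^1(1-r)\,dc(r)+\frac{c(1)}{md}\le\frac{2\ell\sigma^2+\sigma^2+\eta^2}m .
\]

For Step 2, fix $t$ and write $\omega_j=w_t(X_j)$ and $e_j=\Delta_j-\kappa_t$. Then $\E\omega_j=1$ and $\E\omega_je_j=0$. Lemma~\ref{lem:mom} and \eqref{eq:c} give $\E e_j^2+\E\omega_j^2e_j^2\le C_\sigma\eta^2$. The error is $\widehat\kappa_t-\kappa_t=\sum_j\omega_je_j/\sum_j\omega_j$. The event $\sum_j\omega_j\ge m/2$ contributes at most $4\E[\omega_1^2e_1^2]/m$ to its second moment.

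On the complement, the squared error is at most $\sum_je_j^2$, and $\sum_{l\ne j}\omega_l<m/2$ for every $j$. The last event is independent of $e_j$. For $n$ i.i.d.\ nonnegative variables, $\PP(\sum\omega_l\le n\E\omega_1-x)\le\exp\{-x^2/(2n\E\omega_1^2)\}$. We apply this with $n=m-1$ and $x=m/2-1\ge m/4$. The complement then contributes at most
\[
m\,\E[e_1^2]\exp\{-m/(32\E\omega_1^2)\}\le C_\sigma\eta^2/m .
\]
These bounds are uniform in $t$, so \eqref{eq:gap} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The difference of averages in \eqref{eq:est} is unbiased for $\E f_1-\E f_2$. Its variance is
\begin{equation}\label{eq:nested}
\frac{\Var\{f_1(z_1)-f_2(z_2)\}}{n_1}+\Bigl(\frac1{n_2}-\frac1{n_1}\Bigr)\Var f_2 .
\end{equation}
In each row of Table~\ref{tab}, the first numerator is at most $(b_1^\star)^2+(b_2^\star)^2$, and either $b_2^\star=\sigma_2$ or $n_1=n_2$. Hence \eqref{eq:nested} is at most $(b_1^\star)^2/n_1+(b_2^\star)^2/n_2$. This equals $(V+o(1))/S$, because $m=o(S)$. For large $d$, Proposition~\ref{prop:gap} applies and gives
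\[
S\,\E\{\widehat K(f_i)-K(f_i)\}^2\le C_\sigma\{\eta+\log(Sd)/\sqrt S\}\to0 .
\]
The triangle inequality in $L^2$ finishes the proof. Only the first two conditions in \eqref{eq:regime} were used.
\end{proof}

\section{Proof of the lower bound}\label{app:lower}

By \eqref{eq:regime}, $8\le k\le9\log(Sd)/\log d=o(\eta\sqrt{d/\log d})$. In particular $k\le\sqrt d$ for large $d$. We use the following facts about spherical harmonics \citep{atkinson}. Here $u,v$ are unit vectors, and $du,dv$ denote the uniform probability measure.
\begin{itemize}
\item[(H1)] $\psi(Ru)=\rho(R)\psi(u)$, where $\rho$ is an irreducible orthogonal representation of the orthogonal group.
\item[(H2)] $\ip{\psi(u)}{\psi(v)}=P(\ip uv)$, where $P$ is the Gegenbauer polynomial with $P(1)=1$. Moreover $\int P(\ip uv)^2dv=1/D$.
\item[(H3)] $P'(1)=k(k+d-2)/(d-1)\le2k$, and $P''(1)=P'(1)(k-1)(k+d-1)/(d+1)\le4k^2$.
\item[(H4)] $\binom{d+k-2}k\le D\le d^k$. Hence $D\ge(d/k)^k\ge d^{k/2}\ge(Sd)^4$ and $D\le(Sd)^9$.
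\end{itemize}
By (H2), each $F_i$ is a centered Gaussian field on the sphere, with covariance $\mathcal K(u,v)=P(\ip uv)^2\in[0,1]$.

\subsection{The list of couplings}

The next lemma is a standard expander property of random orthogonal matrices.

\begin{lemma}\label{lem:list}
There are a list $\cL=(R_1,\dots,R_M)$ with $M=(Sd)^5$ and a number $\beta=o(1/(Sd))$ such that, for all orthogonal projections $\Pi_1,\Pi_2$ on $\R^D$ of rank at most $Sd$,
\[
\frac1M\sum_{j=1}^M\|\Pi_2\rho(R_j)\Pi_1\|_\Fr^2\le\beta .
\]
\end{lemma}

\begin{proof}
Draw the $R_j$ independently from Haar measure. The maps $\Psi_j(B)=\rho(R_j)B\rho(R_j)^\top$ are isometries of the space of symmetric matrices. By (H1) and Schur's lemma, their mean is $\overline\Psi(B)=(\tr B/D)\Id$. For $M$ independent centered $n\times n$ matrices of norm at most $2$, the matrix Bernstein inequality bounds the expected norm of the average by $C\{\sqrt{\log(2n)/M}+\log(2n)/M\}$ \citep[Theorem~6.1.1]{tropp}. Here $n\le D^2$, so some list satisfies
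\[
\varepsilon:=\Bigl\|\frac1M\sum_j\Psi_j-\overline\Psi\Bigr\|\le C\sqrt{\log(Sd)/(Sd)^5}.
\]
Since $\|\Pi_2\rho(R_j)\Pi_1\|_\Fr^2=\ip{\Pi_2}{\Psi_j(\Pi_1)}$, we may take $\beta=(Sd)^2/D+\varepsilon Sd$.
\end{proof}

\subsection{The hard targets belong to the class}

\begin{lemma}\label{lem:reg}
With probability tending to one, $\sup_{|u|=1}\|\nabla^jF_1(u)\|\le Ck^{j/2}\sqrt{d\log d}$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
Let $A=\sup|F_1|$. For unit vectors $u,v$, restrict $F_1$ to a plane containing both. Near $s=0$ we have $F_1(u+sv)=T(\alpha(s))$, where $T$ is a trigonometric polynomial of degree at most $2k$ and $\alpha(s)$ is the polar angle of $u+sv$. This angle satisfies $|\alpha^{(j)}(0)|\le(j-1)!$ for $j\ge1$. Bernstein's inequality gives $|T^{(j)}|\le(2k)^jA$. By polarization, $\|\nabla^jF_1(u)\|\le Ck^jA$ for $j\le3$. Thus, for $j\le2$, the function $(u,v)\mapsto\partial_v^jF_1(u)$ is $Ck^3A$-Lipschitz on the product of two spheres.

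The process $T$ is stationary Gaussian with covariance $Q(\cos\alpha)$, where $Q=P^2$. So $\Var T=1$, $\Var T'=Q'(1)$ and $\Var T''=3Q''(1)+Q'(1)$. By (H3), $\partial_v^jF_1(u)$ is centered Gaussian with variance at most $Ck^j$ for $j\le2$.

Take a net of the product of spheres whose mesh is a sufficiently small multiple of $k^{-3}$. It can be chosen with at most $e^{Cd\log d}$ points. A union bound over the net shows that, with probability tending to one,
\[
\sup_{u,v}|\partial_v^jF_1(u)|\le Ck^{j/2}\sqrt{d\log d}+A/2,\qquad j=0,1,2 .
\]
The case $j=0$ bounds $A$, and the other cases follow.
\end{proof}

\begin{lemma}\label{lem:member}
The pair \eqref{eq:hard} belongs to $\cF_\cL$ with probability tending to one. Its chi-squared divergences converge in probability to $e^{b_i^2}-1$, and
\begin{equation}\label{eq:logI}
\log I=(b_1+b_2)\theta+(b_1^2-b_2^2)/2+o_\PP(S^{-1/2}).
\end{equation}
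\end{lemma}

\begin{proof}
Suppose that $|\theta|\le\sqrt d$ and that the bounds of Lemma~\ref{lem:reg} hold. The fields $F_i$ are homogeneous of degree zero. The cutoff vanishes for $|z|\le\sqrt d/4$, and its derivatives of order $j\le2$ have norm at most $Cd^{-j/2}$. The product rule gives
\[
\sup\|\nabla^2f_i\|\le C_\sigma k\sqrt{\log d/d}=o(\eta).
\]
With or without the cutoff, $|f_i|\le C_\sigma\sqrt{d\log d}$. The cutoff changes $f_i$ only on a set of probability at most $e^{-d/4}$. For large $d$, it therefore changes the first and second moments, the cross moment under $\CC$, $\Lambda(f_i)$ and $\Lambda(2f_i)$ by at most $e^{-d/5}=o(S^{-1/2})$. We may compute these quantities without it.

By (H2), $\int F_i\,du$ has mean zero and variance $1/D$. Also $\int F_i^2\,du$ has mean one and variance $2\iint\mathcal K^2\le2/D$. For fixed $b$, the integral $\int e^{bF_i-b^2/2}du$ has mean one, and by convexity its variance is
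\[
\iint(e^{b^2\mathcal K}-1)\,du\,dv\le(e^{b^2}-1)/D .
\]
Since $D\ge(Sd)^4$, this proves \eqref{eq:logI}, the chi-squared limits, and $\Var f_i\to b_i^2$ in probability.

It remains to treat $G=\E_\CC[F_1(z_1)F_2(z_2)]$. Let $(u,v)$ and $(u',v')$ be the directions of two independent draws from $\CC$. Wick's formula gives
\[
\E G^2=\E\bigl[\mathcal K(u,R^\top v)\mathcal K(u',R^\top v')+\mathcal K(u,u')\mathcal K(v,v')+\mathcal K(u,R^\top v')\mathcal K(u',R^\top v)\bigr].
\]
Bound the second factor of each product by one. Since $\mathcal K(u,R^\top v)=\ip{\rho(R)\psi(u)}{\psi(v)}^2$, Lemma~\ref{lem:list} with projections of rank one gives $\E G^2\le2\beta+1/D\to0$. Hence $\Var_\CC\{f_1(z_1)-f_2(z_2)\}\to b_1^2+b_2^2$ in probability. As $\lambda<1$, all three variance constraints hold with probability tending to one.
\end{proof}

\subsection{What the queries reveal}

Fix the random seed of the algorithm, so that it is deterministic. All bounds below are uniform in the seed and in the algorithm. Put
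\[
W_1=W,\qquad W_2=\rho(R)W\rho(R)^\top,\qquad G_1=\theta\,\Id+W_1,\qquad G_2=-\theta\,\Id+W_2 .
\]
By (H1), the expression in braces for $f_i$ in \eqref{eq:hard} is $\psi^\top G_i\psi$. We may assume that no query is made at $z=0$, where the answer is known. The answer to a query $(i,z)$ is determined by the inner products of $G_i$ with
\begin{equation}\label{eq:mats}
\psi\psi^\top,\qquad \psi(\partial_j\psi)^\top+(\partial_j\psi)\psi^\top\quad(1\le j\le d),
\end{equation}
evaluated at $z$. We reveal all these inner products. By homogeneity, the vectors $\psi,\partial_1\psi,\dots,\partial_d\psi$ span a space of dimension at most $d$, and so do the matrices \eqref{eq:mats}.

Apply Gram--Schmidt to the matrices as they appear, separately for each $i$, and discard linearly dependent ones. The \emph{transcript} is then a sequence $\xi_a=\ip{G_{i_a}}{B_a}$ of length at most $Sd$. The matrices $B_a$ with a common index $i_a$ are orthonormal. The pair $(i_a,B_a)$ and the decision to stop depend only on the preceding observations. Write $\zeta_a=\ip{W_{i_a}}{B_a}$, and let $S_i$ be the number of queries to $f_i$.

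\begin{lemma}[One unit of information per query]\label{lem:info}
Every transcript satisfies $\sum_{a:\,i_a=i}(\tr B_a)^2\le S_i$.
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of the vectors $\psi(z)$ at the queries to $f_i$. Its rank is at most $S_i$. If $\Pi\psi=\psi$ and $B=\psi y^\top+y\psi^\top$, then $\tr B=2\ip\psi y=\ip\Pi B$ for every $y$. By linearity, $\tr B_a=\ip\Pi{B_a}$ whenever $i_a=i$. Bessel's inequality bounds the sum by $\|\Pi\|_\Fr^2\le S_i$.
\end{proof}

For fixed $\theta$, let $\PP_R$ be the law of the transcript given $R$. Let $\PP_0$ be its law when $W_2$ is replaced by an independent copy of $W_1$.

\begin{lemma}[The coupling is undetectable]\label{lem:tv}
For every $\theta$,
\[
\frac1M\sum_{j=1}^M\|\PP_{R_j}-\PP_0\|_{\mathrm{TV}}\le\beta(Sd+2)=o(1).
\]
\end{lemma}

\begin{proof}
When linear functionals of a Gaussian vector are chosen from past observations, each successive conditional law is the same as if the realized functionals had been fixed in advance. In particular, under $\PP_0$ each $\zeta_a$ is standard normal given the past, so $\E_0|\zeta|^2\le Sd$.

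Fix $R$ and write $\rho=\rho(R)$. For a given transcript, let $\Gamma$ be the matrix with entries $\ip{B_a}{\rho^\top B_{a'}\rho}$, where $i_a=1$ and $i_{a'}=2$. Under $\PP_R$, the $\zeta_a$ are linear functionals of $W$. After reordering, their Gram matrix is
\[
\Omega=\begin{pmatrix}\Id&\Gamma\\ \Gamma^\top&\Id\end{pmatrix}.
\]
On the set of transcripts with $\|\Gamma\|\le1/2$, all the successive conditional variances are positive. Multiplying the conditional densities shows that, on this set,
\[
\frac{d\PP_R}{d\PP_0}=(\det\Omega)^{-1/2}\exp\bigl\{-\tfrac12\zeta^\top(\Omega^{-1}-\Id)\zeta\bigr\}\ge1-\|\Gamma\|\,|\zeta|^2 .
\]
Here we used $\det\Omega\le1$ and $\Omega^{-1}-\Id\preceq2\|\Gamma\|\Id$. The complement of the set has $\PP_0$-probability at most $2\E_0\|\Gamma\|$. Therefore
\begin{equation}\label{eq:tv}
\|\PP_R-\PP_0\|_{\mathrm{TV}}=\sup_{\mathcal A}\{\PP_0(\mathcal A)-\PP_R(\mathcal A)\}\le\E_0\bigl[\|\Gamma\|(|\zeta|^2+2)\bigr].
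\end{equation}

Let $\Pi_i$ project onto the span of all the vectors $\psi$ and $\partial_j\psi$ at the queries to $f_i$. Its rank is at most $Sd$, and $B_a=\Pi_iB_a\Pi_i$ when $i_a=i$. Set $N=\Pi_2\rho\Pi_1$. Let $B$ and $B'$ have unit Frobenius norm and lie in the spans of the $B_a$ with $i_a=1$ and $i_a=2$, respectively. Then
\[
\ip B{\rho^\top B'\rho}=\ip B{N^\top B'N}\le\|N\|^2\le\|N\|_\Fr^2 .
\]
Thus $\|\Gamma\|\le\|\Pi_2\rho(R)\Pi_1\|_\Fr^2$. The law $\PP_0$ does not depend on $R$. We can therefore average \eqref{eq:tv} over the list inside the expectation and apply Lemma~\ref{lem:list} to each transcript.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Consider first the model with independent fields. Given $\theta$ and the past, $\xi_a\sim\mathcal N(\pm\theta\tr B_a,1)$, with the sign determined by $i_a$. The posterior of $\theta$ is therefore Gaussian with precision $1+\sum_a(\tr B_a)^2$. By Lemma~\ref{lem:info}, this is at most $S+1$.

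Let $L_\theta=(b_1+b_2)\theta+(b_1^2-b_2^2)/2$, and recall that $b_1+b_2=\lambda\sqrt V$. Among intervals of a given length, a Gaussian law gives the most mass to the one centered at its mean. So, for $y>0$, the event $\sqrt S|\widehat L-L_\theta|>y$ has probability at least $2\Phi\{-y\sqrt{1+1/S}/(\lambda\sqrt V)\}$.

By Lemma~\ref{lem:tv}, the same bound holds up to $o(1)$ for the random pair \eqref{eq:hard}. Averaging over the seed extends it to randomized algorithms. Lemma~\ref{lem:member} and the continuity of $\Phi$ now give, for every sequence of algorithms,
\[
\liminf\PP\bigl(\sqrt S|\widehat L-\log I|>y,\ (f_1,f_2)\in\cF_\cL\bigr)\ge2\Phi\{-y/(\lambda\sqrt V)\}.
\]
This probability is at most the supremum of the error probability over $\cF_\cL$. Letting $\lambda\uparrow1$ proves \eqref{eq:tail}. Alternatively, multiply by $2y$, integrate over $y>0$ and apply Fatou's lemma. This gives $\liminf S\,\cR_S(\cF_\cL)\ge\lambda^2V$ for every $\lambda<1$. Since $\cF_\cL\subset\cF$, the upper bound completes the proof of the theorem.
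\end{proof}

\section{Remaining proofs}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) The lower bound follows from Theorem~\ref{thm:main}. For the upper bound, the first row of Table~\ref{tab} needs no coupling. In the other rows, let $v_j=\Var_{\CC_j}\{f_1(z_1)-f_2(z_2)\}$. This is the mean of $(Y-Y')^2/2$, where $Y,Y'$ are independent copies of the difference. By Lemma~\ref{lem:mom}, that variable has variance at most $C_\sigma$.

Median-of-means estimation \citep{lugosi} with $C_\sigma\alpha^{-2}\log(2M/\alpha)$ queries per coupling finds every $v_j$ to within $\alpha$, with probability at least $1-\alpha$. Let $\alpha\to0$ so slowly that the total cost is $o(S)$. Select the index $\hat\jmath$ with the smallest estimate. Since every $v_j$ is at most $(\sigma_1+\sigma_2)^2$, we have $\E v_{\hat\jmath}\le\delta^2+o(1)$. Run \eqref{eq:est} with this coupling on fresh samples, and apply \eqref{eq:nested} conditionally on the pilot.

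(ii) By Proposition~\ref{prop:gap}, it suffices to estimate each mean $\E f$ with mean squared error $o(1/S)$, using at most $2n+1$ queries, where $n=\lfloor S/5\rfloor$. We use polynomial control variates, in the spirit of \citet{portier}. Let $s=\lfloor\log S/\{2\log(d+1)\}\rfloor$. Let $H_1,\dots,H_p$ be an orthonormal basis in $L^2(\gamma)$ of the polynomials of degree at most $s$, so that $p\le(d+1)^s\le\sqrt S$. Since
\[
\sum_jj(j-1)\|f^{(j)}\|_2^2=\E\|\nabla^2f\|_\Fr^2\le\eta^2d,
\]
the squared distance from $f$ to their span is at most $\eta^2d/s^2=o(1)$.

Draw $z_0\sim\gamma$ and put $g=f-f(z_0)$, so that $\E\|g\|_2^2\le2\sigma_1^2$. Estimate all the coefficients $\E[gH_j]$ by ordinary IS, using $n$ draws from the density $p^{-1}\sum_jH_j^2\,\gamma$. Given $z_0$, their variances sum to at most $p\|g\|_2^2/n$. The resulting polynomial $\widehat g$ has a known mean and satisfies $\E\|g-\widehat g\|_2^2=o(1)$. Averaging $f-\widehat g$ over $n$ fresh Gaussian points gives the required estimate.
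\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The first claim is Theorem~\ref{thm:main}. For the second, $b_1^\star=b_2^\star$, so $f_1(z)-f_2(Rz)$ equals a constant $a$ outside the ball $\mathcal B=\{|z|<\sqrt d/2\}$. Two queries reveal $a$. Let $p_i=\E[e^{f_i}\mathbf 1_{\mathcal B}]/\E e^{f_i}$. Rotation invariance gives $I(1-p_1)=e^a(1-p_2)$. By Cauchy--Schwarz and Lemma~\ref{lem:mom}, $p_i\le C_\sigma e^{-d/8}$.
\end{proof}

\end{document}
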